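# Convergence of the iterates of a smoothing augmented Lagrangian method for subanalytic simple bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ye proved that the accumulation points of their smoothing augmented Lagrangian method are KKT points when the penalty parameters stay bounded. We show that a variant of the method, with a relative stopping rule and a modified line search, generates a convergent sequence without bounded penalty parameters and without any constraint qualification. We assume that the data are locally Lipschitz and subanalytic, that the convex set constraint is compact, and that the smoothing error decreases fast enough. The smoothing functions need not be subanalytic. If the penalty parameters are bounded, the iterates and multipliers converge R-linearly to a KKT pair. If the starting point is nearly feasible and the initial penalty is large, the limit is feasible. The results apply to simple bilevel programs with subanalytic $C^4$ data and integral entropy smoothing. There, a feasible limit whose lower level component is interior is B-stationary under a pointwise qualification, which can hold even when the combined program has no KKT point.

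**Key Words.** Bilevel program, value function, smoothing method, augmented Lagrangian method, Łojasiewicz inequality.

**2020 Mathematics Subject Classification.** 65K10, 90C26, 32B20.

## 1 Introduction

This paper concerns the simple bilevel program

$$
\text{(SBP)}\qquad \min\ F(x,y)\quad \text{s.t.}\quad g_i(x,y)\le 0\ (i=1,\dots,l),\quad x\in X,\quad y\in S(x),
$$

where $S(x)$ is the set of global minimizers of a possibly nonconvex function $f(x,\cdot)$ over a compact convex set $Y\subset\mathbb R^m$. Mirrlees [18] showed that replacing $y\in S(x)$ by a first order condition can lose the solution. Ye and Zhu [22] therefore kept both this condition and the value function $V(x):=\min_{y\in Y}f(x,y)$. When lower level solutions are interior to $Y$, their combined program is

$$
\text{(CP)}\qquad \min_{(x,y)\in X\times Y} F(x,y)\quad \text{s.t.}\quad f(x,y)-V(x)\le0,\quad \nabla_yf(x,y)=0,\quad g_i(x,y)\le 0\ (i=1,\dots,l).
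$$

Lin, Xu and Ye [16] smoothed $V$ by the integral entropy function

$$
\gamma_\rho(x):=-\rho^{-1}\ln\int_Y\exp[-\rho f(x,y)]\,dy ;
$$

see [1] for extensions. Xu and Ye [19] then designed a smoothing augmented Lagrangian method for nonsmooth programs and applied it to (CP). Their main result [19, Theorems 2.1 and 3.1] says that if the penalty parameters are bounded, then every accumulation point is a Karush-Kuhn-Tucker (KKT) point. It leaves open whether the iterates converge, and what happens when the penalty parameters are unbounded.

Later work has weakened the hypotheses but still describes accumulation points. Xu, Ye and Zhang [20, 21] introduced a weak Mangasarian-Fromovitz condition that depends on the iterates. For smooth constraints, Andreani, Haeser, Prado and Secchin [2] identified the error bound condition as the weakest one that guarantees bounded multipliers, and Kanzow and Krüger [14] allowed a Lipschitz term in the objective. Bai, Zeng and Zhang [5] treated unbounded multipliers for convex lower level programs.

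Convergence of a whole sequence is usually derived from the Łojasiewicz inequality [4, 7, 15]. Bolte, Sabach and Teboulle [8] did this for Lagrangian methods, using a uniform regularity condition on the constraints under which the penalty parameter stabilizes. Two difficulties arise in the present setting. First, (CP) violates the Mangasarian-Fromovitz condition at every feasible point, and the penalty parameter may be forced to infinity. Second, $\gamma_\rho(x)$ is in general not globally subanalytic in $(x,\rho)$, even for polynomial $f$.

We overcome both difficulties for subanalytic data on a compact convex set, after modifying the inner loop of the method and tying the smoothing error to the inner tolerance. The results are as follows.

- The iterates always converge, and the path through all inner iterates has finite length (Theorem 2.1). Neither a constraint qualification nor a bound on penalties or multipliers is assumed.
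- Under the hypothesis of [19] that the penalty parameters are bounded, the primal-dual sequence converges R-linearly to a single KKT pair.
- The limit is feasible if the starting point is nearly feasible and the initial penalty is large.
- For (CP) with $C^4$ data, a feasible limit with $y^*\in\operatorname{int}Y$ satisfies a Fritz John condition with a second order term. Under a pointwise qualification it is B-stationary for (SBP), even if the penalty parameters are unbounded (Theorem 3.2).

We know of no earlier theorem giving convergence of the whole sequence for such a method under these assumptions. Some change to the algorithm is necessary, since the original can oscillate with a constant penalty parameter (Example 4.1). Our rates count outer iterations and involve exponents that we do not compute. As in [19], the integrals are assumed to be evaluated exactly.

The main tool is a set of Łojasiewicz inequalities that hold uniformly in the penalty parameter, the multiplier and the smoothing function (Lemma 2.3). They are proved on a subanalytic set containing *all* sufficiently accurate approximate values and gradients, so the smoothing itself need not be subanalytic. Several ingredients are borrowed. The curve selection argument follows Kurdyka [15]. Relative stopping rules for augmented Lagrangians appear in Eckstein and Silva [12]. The use of a Łojasiewicz inequality for the infeasibility to obtain complementarity is due to Andreani, Martínez and Svaiter [3]. Second order lower level conditions were added to (CP) by Ma, Yao, Ye and Zhang [17].

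Section 2 treats general nonsmooth programs, Section 3 treats (CP), and Section 4 gives two examples.

We write $P_\Omega$ and $\mathcal N_\Omega$ for the projection onto and the normal cone to a convex set $\Omega$, and $\partial\varphi$ for the Clarke generalized gradient [9]. The Goldstein enlargement [13] is

$$\partial_\delta\varphi(x):=\operatorname{co}\bigcup_{\|u-x\|\le\delta}\partial\varphi(u).$$

A feasible point is B-stationary if the objective has nonnegative derivative in every tangent direction of the feasible set. The letter $C$ denotes positive constants that may change from line to line.

## 2 Convergence of the algorithm for nonsmooth nonconvex programs

Consider the problem

$$
\text{(P)}\qquad \min_{x\in\Omega}\ G(x)\quad\text{s.t.}\quad g_i(x)\le0\ (i=0,\dots,p),\quad g_i(x)=0\ (i=p+1,\dots,q),
$$

in which any of the functions may be nonsmooth. Let $g=(g_0,\dots,g_q)$, let $\Pi$ be the projection onto $\mathbb R_+^{p+1}\times\mathbb R^{q-p}$, and measure infeasibility by $r(x):=\|\Pi(g(x))\|$.

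**Definition 2.1** *A pair $(x,\lambda)$ is a KKT pair of* (P) *if $x$ is feasible, $\lambda=\Pi(\lambda)$, $\lambda^Tg(x)=0$ and*

$$0\in\partial G(x)+\sum_i\lambda_i\partial g_i(x)+\mathcal N_\Omega(x).$$

**Definition 2.2** *A pair $(a,v)\in\mathbb R\times\mathbb R^n$ is a $\delta$-approximation of $\varphi$ at $x$ if $|a-\varphi(x)|\le\delta$ and $\operatorname{dist}(v,\partial_\delta\varphi(x))\le\delta$.*

**Assumption 2.1**

(a) *The set $\Omega$ is nonempty, compact, convex and subanalytic. The functions $G,g_0,\dots,g_q$ are locally Lipschitz and subanalytic on $\mathbb R^n$.*

(b) *Each of these functions $\varphi$ has a family $\{\varphi_\rho\}$ of functions with locally Lipschitz gradients such that $(\varphi_\rho(x),\nabla\varphi_\rho(x))$ is a $\delta(\rho)$-approximation of $\varphi$ at every $x\in\Omega$, where $\delta(\rho)\to0$ as $\rho\to\infty$.*

The approximation property in (b) only quantifies the gradient consistency used in [19]. Indeed, suppose that whenever $x_j\to x$ and $\rho_j\to\infty$, we have $\varphi_{\rho_j}(x_j)\to\varphi(x)$ and the gradients $\nabla\varphi_{\rho_j}(x_j)$ are bounded with limit points in $\partial\varphi(x)$. For fixed $\delta>0$ and large $j$ we have $\partial\varphi(x)\subset\partial_\delta\varphi(x_j)$. Compactness of $\Omega$ therefore yields a function $\delta(\rho)\to0$ as in (b).

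For $\lambda=\Pi(\lambda)$ and $c>0$ put

$$
\Psi(a,\lambda,c):=\frac{\|\Pi(\lambda+ca)\|^2-\|\lambda\|^2}{2c},\qquad \mu:=\Pi(\lambda+ca),\qquad R:=\frac{\mu-\lambda}{c}.
$$

Thus $R_i=\max\{a_i,-\lambda_i/c\}$ for $i\le p$, and $R_i=a_i$ for $i>p$. The function $\Psi$ is continuously differentiable, and

$$
\nabla_a\Psi=\mu,\quad \nabla_\lambda\Psi=R,\quad \partial_c\Psi=\tfrac12\|R\|^2,\quad \Psi=\lambda^TR+\tfrac c2\|R\|^2,\quad \mu^Ta=\lambda^TR+c\|R\|^2. \tag{2.1}
$$

The augmented Lagrangian at iteration $k$ is

$$L_k(z):=G_{\rho_k}(z)+\Psi(g_{\rho_k}(z),\bar\lambda^k,c_k).$$

Let $\mu_k(z)$ and $R_k(z)$ be the corresponding vectors $\mu$ and $R$, and set

$$
w_k(z):=\operatorname{dist}(-\nabla L_k(z),\mathcal N_\Omega(z)),\qquad e_k(z):=\sqrt{c_k}\,\|R_k(z)\|.
$$

**Algorithm 2.1** Fix $\beta,\gamma,\sigma_1\in(0,1)$, $\sigma,\sigma'>1$, $\tau_0\in(0,1]$, $C_0>0$, a rational $\kappa\in(0,1]$, and a box $\Lambda=[0,\lambda_{\max}]^{p+1}\times[\lambda_{\min},\lambda_{\max}]^{q-p}$. Choose $x^0\in\Omega$, $\bar\lambda^0\in\Lambda$ and $c_0\ge1$. For $k=0,1,\dots$ perform the following steps.

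1. Put $\tau_k:=\tau_0\sigma^{-k}$. Choose $\rho_k$, increasing to infinity with $k$, such that
$$c_k\,\delta(\rho_k)\le C_0\tau_k^{1+\kappa}. \tag{2.2}$$

2. Start from $z_0:=x^k$. As long as
$$w_k(z_s)>\tau_k+e_k(z_s), \tag{2.3}$$
let $z_{s+1}:=P_\Omega[z_s-\alpha_s\nabla L_k(z_s)]$, where $\alpha_s$ is the largest of the numbers $\beta^j/c_k$, $j=0,1,\dots$, for which
$$
\begin{aligned}
L_k(z_{s+1})-L_k(z_s)&\le\sigma_1\nabla L_k(z_s)^T(z_{s+1}-z_s),\\
\alpha_s\|\nabla L_k(z_{s+1})-\nabla L_k(z_s)\|&\le\|z_{s+1}-z_s\|.
\end{aligned}
$$
Let $x^{k+1}$ be the first $z_s$ that violates (2.3).

3. Put $\lambda^{k+1}:=\mu_k(x^{k+1})$, $\bar\lambda^{k+1}:=P_\Lambda[\lambda^{k+1}]$ and $s_k:=\|R_k(x^{k+1})\|$.

4. Put $c_{k+1}:=c_k$ if $k=0$ or $s_k\le\gamma s_{k-1}$. Otherwise put $c_{k+1}:=\sigma'c_k$.

The multiplier update and the form of the penalty rule are those of [19]. The changes are condition (2.2), the stopping rule (2.3), the initial step $1/c_k$, the second line search test, and the residual $s_k$, which follows [6].

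**Lemma 2.1** *Under Assumption 2.1, Step 2 is well defined and finite. With $\ell_s:=\|z_{s+1}-z_s\|$,*

$$
L_k(z_s)-L_k(z_{s+1})\ge\sigma_1\max\{c_k\ell_s^2,\ \tfrac12\ell_s\,w_k(z_{s+1})\}. \tag{2.4}
$$

**Proof.** The projection gives

$$\nabla L_k(z_s)^T(z_{s+1}-z_s)\le-\ell_s^2/\alpha_s,\qquad (z_s-z_{s+1})/\alpha_s-\nabla L_k(z_s)\in\mathcal N_\Omega(z_{s+1}).$$

Since $\nabla L_k$ is Lipschitz on $\Omega$, both tests hold for all steps below a threshold depending only on $k$. Hence $\inf_s\alpha_s>0$. The first test gives a decrease of at least $\sigma_1\ell_s^2/\alpha_s$, and the second gives $w_k(z_{s+1})\le2\ell_s/\alpha_s$. This proves (2.4). Every step but the last decreases $L_k$ by at least $\sigma_1\alpha_s\tau_k^2/4$, so the loop is finite. ■

We call a set or function *definable* if it is globally subanalytic. The data of (P) are definable on every closed ball. We use the following facts.

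- **(F1)** First order formulas in definable sets give definable sets. Definable set-valued maps have definable selections. A definable subset of $\mathbb R$ is a finite union of points and intervals [11].
- **(F2)** A definable function $u(t)$ is given by a convergent Puiseux series for small $t>0$ [11]. Hence $u'=O(|u|/t)$ as $t\downarrow0$. If $u$ is bounded, then $u'=O(t^{b-1})$ for some $b\in(0,1]$.
- **(F3)** If $\varphi$ is locally Lipschitz and subanalytic and $x(\cdot)$ is absolutely continuous, then for almost every $t$ we have $(\varphi\circ x)'(t)=v^Tx'(t)$ for all $v\in\partial\varphi(x(t))$ [10, Theorem 5.8]. For a bounded definable arc the exceptional set is definable, so the identity holds for all small $t>0$.

**Lemma 2.2** *Let $\varphi$ be locally Lipschitz and subanalytic. Let $(x,\delta,a,v)(t)$ be a bounded definable arc such that $(a(t),v(t))$ is a $\delta(t)$-approximation of $\varphi$ at $x(t)$. Then*

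$$a'=v^Tx'+O(\delta/t)\qquad\text{as }t\downarrow0.$$

**Proof.** By Carathéodory's theorem and (F1), there are definable arcs $x_j$ and $v_j\in\partial\varphi(x_j)$, $j=0,\dots,n$, such that $\|x_j-x\|\le\delta$ and $v$ is within $\delta$ of a convex combination of the $v_j$. The definable functions $x_j-x$, $\varphi(x_j)-\varphi(x)$ and $a-\varphi(x)$ are $O(\delta)$. By (F2) their derivatives are $O(\delta/t)$. With (F3) we obtain

$$
v_j^Tx'=v_j^Tx_j'+O(\delta/t)=(\varphi\circ x_j)'+O(\delta/t)=a'+O(\delta/t).
$$

Take the convex combination and use $x'=O(1/t)$. ■

By (2.2), $\delta(\rho_k)\le C_0/c_k$. Hence the values and gradients of the smoothing functions used by the algorithm are uniformly bounded on $\Omega$. Since $\Pi$ is nonexpansive and positively homogeneous, we have for $z\in\Omega$

$$
\begin{gathered}
\|\mu_k(z)\|\le Cc_k,\qquad \|R_k(z)-\Pi(g_{\rho_k}(z))\|+\|\Pi(g_{\rho_k}(z))-\Pi(g(z))\|\le C/c_k,\\
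|L_k(z)/c_k-\tfrac12r(z)^2|\le C/c_k,
\end{gathered} \tag{2.5}
$$

where $C$ is independent of $k$, $x^0$ and $c_0$.

**Lemma 2.3** *Under Assumption 2.1, for every $\bar v\in\mathbb R$ there are $\theta\in(\frac12,1)$ and $\varepsilon\in(0,1)$, independent of $x^0$ and $c_0$, with the following property. For all $k$, all $z\in\Omega$ and each pair $(h,W)$ below, $h\le\varepsilon$ implies $h^\theta\le W$.*

(a) $h=|L_k(z)-\bar v|$ *and* $W=w_k(z)+\tau_k+e_k(z)$.

(b) $h=|L_k(z)/c_k-\bar v|$ *and* $W=w_k(z)/c_k+c_k^{-1/2}$.

(c) $h=\|\Pi(g_{\rho_k}(z))\|^2$ *and* $W=(w_k(z)+1)/c_k$.

**Proof.** Let $\mathcal A$ be the set of tuples $(x,\lambda,c,\tau,a_G,v_G,a,J)$ such that

- $x\in\Omega$, $\lambda\in\Lambda$, $c\ge1$ and $0<\tau\le1$;
- with $\delta:=C_0\tau^{1+\kappa}/c$, the pairs $(a_G,v_G)$ and $(a_i,J_i)$ are $\delta$-approximations at $x$ of $G$ and $g_i$, where $J_i$ is the $i$th row of $J$.

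The set $\mathcal A$ is definable, and so are the functions

$$
L:=a_G+\Psi(a,\lambda,c),\qquad w:=\operatorname{dist}(-v_G-J^T\mu,\mathcal N_\Omega(x)),\qquad e:=\sqrt c\,\|R\|
$$

on it. All coordinates other than $c$ are bounded on $\mathcal A$, as are $R$ and $\mu/c$. By (2.2), each pair $(k,z)$ gives a point of $\mathcal A$. It therefore suffices to prove the three assertions on $\mathcal A$.

Fix one of the pairs $(h,W)$. If $h$ takes no small positive values, there is nothing to prove. Otherwise, by (F1), there is a definable arc in $\mathcal A$, defined for small $t>0$, along which

$$
h=t,\qquad W\le t+\inf\{W(\mathbf p):\mathbf p\in\mathcal A,\ h(\mathbf p)=t\}.
$$

We will show that $W\ge t^{\theta_0}/C$ along this arc for some $\theta_0\in(0,1)$. The infimum is then at least $t^\theta$ for any $\theta\in(\theta_0,1)$ and small $t$, which is the assertion.

By (F2), $x'$ and $\lambda'$ are $O(t^{b-1})$ for some $b\in(0,1]$, and $c'=O(c/t)$. If $\xi\in\mathcal N_\Omega(x(t))$, then $\xi^Tx(\cdot)$ has a maximum at $t$, so $\xi^Tx'(t)=0$. Hence

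$$
|(v_G+J^T\mu)^Tx'|\le w\|x'\|. \tag{2.6}
$$

Lemma 2.2, (2.1) and $(1+\|\mu\|)\delta=O(\tau^{1+\kappa})$ give

$$
L'=(v_G+J^T\mu)^Tx'+R^T\lambda'+\tfrac12c'\|R\|^2+O(\tau^{1+\kappa}/t). \tag{2.7}
$$

(a) Here $|L'|=1$, and we may assume $W\le1$. Since $\|R\|\le e$, (2.6) and (2.7) give

$$
1\le C\big(Wt^{b-1}+(e^2+\tau^{1+\kappa})/t\big)\le C\big(Wt^{b-1}+W^{1+\kappa}/t\big).
$$

So $\theta_0=\max\{1-b,\,1/(1+\kappa)\}$ works.

(b) Here $|(L/c)'|=1$, and $(L/c)'=L'/c-c'L/c^2$. By (2.1), $L=a_G+\lambda^TR+\frac c2\|R\|^2$. The terms containing $\|R\|^2$ therefore cancel, and

$$
1\le C\big((w/c)\,t^{b-1}+1/(ct)\big)\le C\big(Wt^{b-1}+W^2/t\big).
$$

So $\theta_0=\max\{1-b,\,1/2\}$ works.

(c) Here $\|\Pi(a)\|=\sqrt t$, and Lemma 2.2 gives

$$1=2\Pi(a)^Ta'=2\Pi(a)^TJx'+O(\delta t^{-1/2}).$$

Since $\|c\,\Pi(a)-\mu\|\le\|\lambda\|$, (2.6) shows that $|\Pi(a)^TJx'|\le CW\|x'\|$. Also $\delta\le C_0W$. Thus $1\le CW(t^{b-1}+t^{-1/2})$, and again $\theta_0=\max\{1-b,\,1/2\}$ works. ■

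The next lemma turns these inequalities into a bound on the length of an inner loop.

**Lemma 2.4** *Let $\theta\in[\frac12,1)$, $K>0$ and $1\ge D\ge u_0\ge\dots\ge u_N\ge-D$. Put $d_s:=u_s-u_{s+1}$. Suppose that numbers $\ell_s\ge0$ satisfy $\ell_s^2\le Kd_s$ for $s<N$ and $\ell_s|u_{s+1}|^\theta\le Kd_s$ for $s<N-1$. Then $\sum_s\ell_s\le CD^{1-\theta}$, where $C$ depends only on $K$ and $\theta$.*

**Proof.** Let $s<N-1$ with $d_s>0$, and put $I_s:=\int_{u_{s+1}}^{u_s}|u|^{-\theta}du$.

If $d_s\le|u_{s+1}|$, then $|u|\le2|u_{s+1}|$ on the interval, so $I_s\ge d_s(2|u_{s+1}|)^{-\theta}\ge\ell_s/C$. Otherwise $|u|\le2d_s$ on the interval, so $I_s\ge2^{-\theta}d_s^{1-\theta}\ge d_s^{1/2}/C\ge\ell_s/C$.

The integrals sum to at most $2D^{1-\theta}/(1-\theta)$. The last step satisfies $\ell_{N-1}\le\sqrt{2KD}\le CD^{1-\theta}$. ■

A *block* is a maximal set of consecutive indices with the same $c_k$. By Step 4, $s_k$ decreases by the factor $\gamma$ within a block, except possibly at its last index. Hence, for every $\nu>0$,

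$$
\sum_{k\in\text{block}}s_k^\nu\le\Big(1+\frac1{1-\gamma^\nu}\Big)\max_{k\in\text{block}}s_k^\nu. \tag{2.8}
$$

**Lemma 2.5** *Under Assumption 2.1,*

$$
|L_{k+1}(x^{k+1})-L_k(x^{k+1})|\le C(\tau_k+c_ks_k^2). \tag{2.9}
$$

*Moreover, $L_k(x^{k+1})/c_k$ converges to a limit not exceeding $\frac12r(x^0)^2+C/c_0$. The constant $C$ is independent of $k$, $x^0$ and $c_0$.*

**Proof.** Fix $a=g_{\rho_k}(x^{k+1})$ and move $(\lambda,c)$ along the segment from $(\bar\lambda^k,c_k)$ to $(\bar\lambda^{k+1},c_{k+1})$. The norm $\|R\|$ is nonincreasing in $c$ and $(1/c)$-Lipschitz in $\lambda$. Also

$$\|\bar\lambda^{k+1}-\bar\lambda^k\|\le\|\lambda^{k+1}-\bar\lambda^k\|=c_ks_k.$$

So $\|R\|\le2s_k$ on the segment. Replacing $\rho_k$ by $\rho_{k+1}$ afterwards changes the value by at most $Cc_{k+1}(\delta(\rho_k)+\delta(\rho_{k+1}))\le C\tau_k$. By (2.1),

$$
|L_{k+1}(x^{k+1})-L_k(x^{k+1})|\le C\tau_k+2s_k\|\bar\lambda^{k+1}-\bar\lambda^k\|+2(c_{k+1}-c_k)s_k^2. \tag{2.10}
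$$

This implies (2.9).

Let $b_k:=L_k(x^{k+1})/c_k$. Inner loops decrease the augmented Lagrangian, so $b_{k+1}\le L_{k+1}(x^{k+1})/c_{k+1}$. If $c_{k+1}=c_k$, then (2.10) and the boundedness of $\Lambda$ give $b_{k+1}\le b_k+C(\tau_k+s_k)/c_k$. If $c_{k+1}>c_k$, then (2.5) gives $b_{k+1}\le b_k+C/c_k$.

The $s_k$ are bounded, and the penalties of successive blocks grow geometrically. By (2.8), the increments above sum to at most $C/c_0$. Finally, (2.5) shows that $b_k$ is bounded below and that $b_0\le\frac12r(x^0)^2+C/c_0$. ■

We can now prove the main result.

**Theorem 2.1** *Let Assumption 2.1 hold. Then the lengths of all inner steps of Algorithm 2.1 have a finite sum, and $\{x^k\}$ converges to a point $x^*\in\Omega$. Exactly one of the following cases occurs.*

(i) *The sequence $\{c_k\}$ is bounded, and $(x^k,\lambda^k)$ converges R-linearly to a KKT pair of* (P).

(ii) *$c_k\to\infty$, $x^*$ is feasible, and $\|x^k-x^*\|=O(c_k^{-\nu})$ for some $\nu>0$. If $\{\lambda^k\}$ has a bounded subsequence, then $x^*$ is a KKT point.*

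(iii) *$c_k\to\infty$, $x^*$ is infeasible, $x^k\to x^*$ R-linearly, and*
$$0\in\sum_i\Pi(g(x^*))_i\,\partial g_i(x^*)+\mathcal N_\Omega(x^*).$$

*In cases* (i) *and* (ii),

$$
w_k(x^{k+1})\to0,\qquad(\lambda^{k+1})^Tg_{\rho_k}(x^{k+1})\to0. \tag{2.11}
$$

*Furthermore, there is $\varepsilon_0>0$, depending only on* (P) *and the fixed constants of the algorithm, such that* (iii) *cannot occur if $r(x^0)\le\varepsilon_0$ and $c_0\ge1/\varepsilon_0$.*

**Proof.** Put $\omega_k:=\tau_k+\sqrt{c_k}\,s_k$. The stopping rule gives $w_k(x^{k+1})\le\omega_k$. If $c_k\to\infty$, then by Lemma 2.5 and (2.5) the sequence $r(x^k)$ has a limit $r_\infty$, and $L_k(x^{k+1})/c_k\to r_\infty^2/2$. In Steps 1–4 below, constants may depend on the run.

*Step 1. If $\{c_k\}$ is bounded, or if $c_k\to\infty$ and $r_\infty=0$, then $\sum_k\omega_k^\nu<\infty$ for every $\nu>0$.*

If $\{c_k\}$ is bounded, the last block is infinite and $\omega_k=O(\sigma^{-k}+\gamma^k)$.

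In the other case, $\tilde r_k:=\|\Pi(g_{\rho_k}(x^{k+1}))\|\to0$ and $s_k\le\tilde r_k+C/c_k$. For large $k$, Lemma 2.3(c) gives

$$
\tilde r_k^{2\theta}\le(\omega_k+1)/c_k\le C\big(c_k^{-1}+c_k^{-1/2}\tilde r_k\big).
$$

Thus either $\tilde r_k\le Cc_k^{-1/(2\theta)}$ or $\tilde r_k\le Cc_k^{-1/(4\theta-2)}$. Since $0<4\theta-2<2\theta$, the first bound holds in both cases. Hence $\sqrt{c_k}\,s_k\le Cc_k^{-b}$ with $b:=(1-\theta)/(2\theta)>0$. Summing over blocks by (2.8), we obtain

$$
\sum_{j\ge k}\omega_j^\nu\le C_\nu\big(\tau_k^\nu+c_k^{-b\nu}\big). \tag{2.12}
$$

*Step 2. In the two cases of Step 1, the iterates converge.*

Let $v_k:=L_k(x^{k+1})$. This sequence is bounded below because $\Psi\ge-\|\lambda\|^2/(2c)$. By (2.9) and Step 1, $v_{k+1}\le v_k+C\omega_k$ with $\sum_k\omega_k<\infty$. So $v_k$ converges to some $\bar v$.

Take $\theta$ and $\varepsilon$ from Lemma 2.3 for this $\bar v$. Part (a) at $z=x^{k+1}$ gives $|v_k-\bar v|\le(2\omega_k)^{1/\theta}\le2\omega_k$ for large $k$. By (2.9), $|L_k(x^k)-\bar v|\le C\omega_{k-1}$. The values $u_s:=L_k(z_s)-\bar v$ along the $k$th inner loop are nonincreasing, so

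$$|u_s|\le D_k:=C(\omega_{k-1}+\omega_k),$$

and $D_k\le\varepsilon$ for large $k$.

If $z_{s+1}$ is not the last inner iterate, it satisfies (2.3). Lemma 2.3(a) then gives $|u_{s+1}|^\theta\le2w_k(z_{s+1})$. In view of (2.4), Lemma 2.4 applies with $K=4/\sigma_1$. The $k$th inner loop therefore has length at most $CD_k^{1-\theta}$, which is summable by Step 1. Hence $x^k\to x^*$, and

$$
\|x^k-x^*\|\le C\sum_{j\ge k-1}\omega_j^{1-\theta}.
$$

If $\{c_k\}$ is bounded, the right side decays geometrically. Otherwise (2.12) gives the rate in (ii), because $c_k\le c_0(\sigma')^k$ makes $\tau_k$ at most a constant times a negative power of $c_k$.

*Step 3. The limit in the two cases of Step 1.*

Since $\omega_k\to0$, (2.11) follows from the stopping rule and the last identity in (2.1). Since $\|\Pi(a)\|\le\|R\|$ and $s_k\to0$, the point $x^*$ is feasible.

The map $\partial\varphi$ is upper semicontinuous with compact convex values. So for each data function $\varphi$, the limit points of $\nabla\varphi_{\rho_k}(x^{k+1})$ lie in $\partial\varphi(x^*)$. By (2.11), every limit point of $\{\lambda^k\}$ forms a KKT pair with $x^*$.

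If $\{c_k\}$ is bounded, then $\|\bar\lambda^{k+1}-\bar\lambda^k\|\le\|\lambda^{k+1}-\bar\lambda^k\|=O(\gamma^k)$. Thus $\{\lambda^k\}$ converges R-linearly. This proves (i) and (ii).

*Step 4. The case $c_k\to\infty$ and $r_\infty>0$.*

Here $s_k\to r_\infty$ by (2.5). So the penalty is increased at every large $k$, and $c_k$ grows geometrically.

Apply Lemma 2.3(b) with $\bar v=r_\infty^2/2$. Since $w_k(x^{k+1})\le C\sqrt{c_k}$, we get $|L_k(x^{k+1})/c_k-\bar v|\le Cc_k^{-1/2}$. By (2.5), the same bound holds for $L_k(x^k)/c_k$. Hence the values $u_s:=L_k(z_s)/c_k-\bar v$ satisfy $|u_s|\le Cc_k^{-1/2}$ along the $k$th inner loop.

By (2.5) again, $e_k(z_s)\ge\frac12r_\infty\sqrt{c_k}$ for large $k$. If $z_{s+1}$ is not the last inner iterate, then (2.3) and Lemma 2.3(b) give

$$|u_{s+1}|^\theta\le Cw_k(z_{s+1})/c_k.$$

Divide (2.4) by $c_k$ and apply Lemma 2.4. The $k$th inner loop has length at most $Cc_k^{-(1-\theta)/2}$, so $x^k$ converges R-linearly. Finally, $w_k(x^{k+1})/c_k\to0$ and $\lambda^{k+1}/c_k\to\Pi(g(x^*))$. This yields the inclusion in (iii).

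*Step 5. Feasibility.*

Let $\varepsilon$ be the constant of Lemma 2.3 for $\bar v=0$. In case (iii), $(w_k(x^{k+1})+1)/c_k\to0$ while $\tilde r_k\to r_\infty>0$. Lemma 2.3(c) therefore forces $r_\infty^2\ge\varepsilon$. On the other hand, Lemma 2.5 gives $r_\infty^2\le r(x^0)^2+2C/c_0$, with $C$ independent of the run. It suffices to choose $\varepsilon_0$ with $\varepsilon_0^2+2C\varepsilon_0<\varepsilon$. ■

Without functional constraints we have $s_k=0$, and Algorithm 2.1 is a smoothing projected gradient method of the kind introduced by Zhang and Chen [23]. Case (i) then gives the following.

**Corollary 2.1** *If Assumption 2.1 holds and* (P) *has no constraint other than $x\in\Omega$, then $\{x^k\}$ converges R-linearly to a point $x^*$ with $0\in\partial G(x^*)+\mathcal N_\Omega(x^*)$.*

## 3 Convergence of the algorithm for simple bilevel programs

**Assumption 3.1** *The sets $X$ and $Y$ are nonempty, compact, convex and subanalytic, and $\operatorname{int}Y\ne\emptyset$. The functions $F,f,g_1,\dots,g_l$ are subanalytic and of class $C^4$ on $\mathbb R^{n+m}$.*

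Real analytic functions satisfy the last requirement. We write $z=(x,y)$ and regard (CP) as (P) with $\Omega=X\times Y$ and $g_0=f-V$. Only $g_0$ is smoothed, by $g_{0,\rho}:=f-\gamma_\rho$.

**Lemma 3.1** *Under Assumption 3.1, Assumption 2.1 holds for* (CP) *with $\delta(\rho)=C\sqrt{(\ln\rho)/\rho}$, $\rho\ge2$.*

**Proof.** The function $V$ is locally Lipschitz, and it is subanalytic by (F1). We work on a ball containing the unit neighborhood of $X\times Y$.

Clearly $\gamma_\rho\ge V-\rho^{-1}\ln\operatorname{vol}(Y)$. Integrating only over $y+(Y-y)/\rho$ with $y\in S(x)$ gives $\gamma_\rho\le V+(m\ln\rho+C)/\rho$. Hence $|g_{0,\rho}-g_0|\le\epsilon:=C(\ln\rho)/\rho$.

With respect to the probability density $\exp[-\rho(f(x,\cdot)-\gamma_\rho(x))]$ on $Y$,

$$
\nabla\gamma_\rho=\mathbb E\,\nabla_xf,\qquad\nabla^2\gamma_\rho=\mathbb E\,\nabla^2_{xx}f-\rho\operatorname{Cov}(\nabla_xf).
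$$

So $\nabla^2g_{0,\rho}\succeq-2KI$ with $K$ independent of $\rho$. For $z\in\Omega$, $v:=\nabla g_{0,\rho}(z)$ and $\|d\|\le1$, it follows that

$$
g_0(z+d)\ge g_0(z)+v^Td-K\|d\|^2-2\epsilon.
$$

A minimizer $d$ of $g_0(z+d)-v^Td+(K+1)\|d\|^2$ over the unit ball therefore satisfies $\|d\|^2\le2\epsilon$. For large $\rho$ it is interior, and then $v-2(K+1)d\in\partial g_0(z+d)$. The remaining values of $\rho$ are covered by enlarging $C$. ■

In particular, (2.2) holds for $\rho_k=\rho_0\hat\sigma^k$ if $\hat\sigma>(\sigma'\sigma^{1+\kappa})^2$ and $\rho_0$ is large. Lemma 3.1 and Theorem 2.1 give the following result.

**Theorem 3.1** *Under Assumption 3.1, the sequence $\{(x^k,y^k)\}$ generated by Algorithm 2.1 for* (CP) *converges, and all conclusions of Theorem 2.1 hold. In particular, if $\{c_k\}$ is bounded, it converges R-linearly to a KKT point of* (CP).

It remains to describe a feasible limit when the multipliers are unbounded. The ordinary Fritz John condition is of no use, because $0\in\partial g_0(z)$ at every feasible point of (CP).

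**Definition 3.1** *Let $z^*=(x^*,y^*)$ be feasible for* (CP) *with $y^*\in\operatorname{int}Y$. A second order multiplier at $z^*$ consists of*

- *a number $a_0\ge0$ and a vector $\zeta\in\mathbb R^m$,*
- *numbers $\eta_i\ge0$ with $\eta_ig_i(z^*)=0$, $i=1,\dots,l$,*
- *finitely many weights $t_j\ge0$ attached to points $y_j\in S(x^*)\setminus\{y^*\}$,*
- *finitely many vectors $u_j\in\ker\nabla^2_{yy}f(z^*)$,*

*such that $(a_0,\zeta,\eta,t,u)\neq0$ and*

$$
\begin{aligned}
0\in{}&a_0\nabla F(z^*)+\nabla(\nabla_yf)(z^*)^T\zeta+\sum_i\eta_i\nabla g_i(z^*)+\sum_jt_j\big(\nabla_xf(z^*)-\nabla_xf(x^*,y_j),\,0\big)\\
&-\sum_j\nabla\big(u_j^T\nabla^2_{yy}f\,u_j\big)(z^*)+\mathcal N_X(x^*)\times\{0\}.
\end{aligned} \tag{3.1}
$$

*We call $z^*$ qualified if it has no second order multiplier with $a_0=0$.*

Qualification does not depend on $F$ or on the iterates. It allows a singular lower level Hessian, and the other points of $S(x^*)$ may lie on the boundary of $Y$.

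**Theorem 3.2** *Let Assumption 3.1 hold. Suppose that the limit $z^*$ in Theorem 3.1 is feasible and $y^*\in\operatorname{int}Y$. Then $z^*$ has a second order multiplier. If $z^*$ is qualified, then there is $M>0$ such that*

$$
F(z)\ge F(z^*)-M\|z-z^*\|^2 \tag{3.2}
$$

*for all feasible points $z$ of* (SBP) *near $z^*$, so $z^*$ is B-stationary. If in addition $\nabla^2_{yy}f(z^*)$ is nonsingular, then $z^*$ is a KKT point of* (CP).

**Proof.** *Step 1. Rescaled constraints.* Choose a smooth function $\chi$ with compact support in $\operatorname{int}Y$ that equals $1$ near $y^*$. For $y$ near $y^*$ put

$$\Theta_y(v):=v+\chi(v)(y-y^*).$$

This is a diffeomorphism of $\mathbb R^m$ that maps $Y$ onto $Y$ and $y^*$ to $y$. Both $\Theta_y$ and its inverse are $2$-Lipschitz.

On the compact set $T:=\{(s,u):s\ge0,\ \|u\|=1,\ y^*+su\in Y\}$ define, for $s>0$,

$$
Q(z;s,u):=\frac{f(x,\Theta_y(y^*+su))-f(z)-s\,\nabla_yf(z)^Tu}{s^2}.
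$$

For small $s$ this equals $\int_0^1(1-t)\,u^T\nabla^2_{yy}f(x,y+tsu)\,u\,dt$, and we use this formula at $s=0$. Then $Q$ and its first two derivatives in $z$ are jointly continuous. At feasible points of (SBP) near $z^*$ we have $\nabla_yf=0$ and $Q\ge0$.

For a finite measure $\omega\ge0$ on $T$, $\xi\in\mathbb R^m$ and $\eta\in\mathbb R^l_+$, put

$$
\psi(z):=-\int_TQ(z;\cdot)\,d\omega+\xi^T\nabla_yf(z)+\sum_{i=1}^l\eta_ig_i(z),\qquad N:=\omega(T)+\|\xi\|+\|\eta\|. \tag{3.3}
$$

Every such $\psi$ is of class $C^2$ near $z^*$ and is nonpositive at the feasible points there.

*Step 2. The multipliers of the algorithm.* Let $z_k=(x_k,y_k)$ be the output of the $k$th inner loop. Split $\lambda^{k+1}$ as $(\mu_k^0,\zeta_k,\eta_k)$ according to the three groups of constraints in (CP). Let

$$p_k(y'):=\exp[-\rho_k(f(x_k,y')-\gamma_{\rho_k}(x_k))],\qquad y'\in Y,$$

and let $\nu_k$ be the image of the probability measure $p_k\,dy'$ under $\Theta_{y_k}^{-1}$. Define

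$$
\psi_k(z):=\mu_k^0\int[f(z)-f(x,\Theta_y(v))]\,\nu_k(dv)+\zeta_k^T\nabla_yf(z)+\sum_i\eta_{k,i}\,g_i(z).
$$

This has the form (3.3). The measure $\omega_k$ is $\mu_k^0\|v-y^*\|^2\nu_k(dv)$ written in polar coordinates about $y^*$, and $\xi_k=\zeta_k-\mu_k^0\int(v-y^*)\,\nu_k(dv)$. Let $N_k$ be the corresponding value of $N$.

With $\chi_k:=\chi\circ\Theta_{y_k}^{-1}$, differentiation gives

$$
\nabla F(z_k)+\nabla\psi_k(z_k)=\nabla L_k(z_k)-(0,E_k),\qquad E_k:=\mu_k^0\int_Y\chi_k\,\nabla_yf(x_k,\cdot)\,p_k\,dy'.
$$

Since $\nabla p_k=-\rho_kp_k\nabla_yf(x_k,\cdot)$, integration by parts yields $E_k=\mu_k^0\rho_k^{-1}\int_Yp_k\nabla\chi_k\,dy'$. Because $\chi$ is constant near $y^*$, we have $\|\nabla\chi_k(\Theta_{y_k}(v))\|\le C\|v-y^*\|^2$. Therefore

$$
\|E_k\|\le CN_k/\rho_k. \tag{3.4}
$$

Next, the definition of $p_k$ gives

$$
\psi_k(z_k)=(\lambda^{k+1})^Tg_{\rho_k}(z_k)+\mu_k^0\rho_k^{-1}\int_Yp_k\ln p_k\,dy',
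$$

where $g_{\rho_k}$ collects all the smoothed constraints of (CP). Since $\int_Y\exp[-4\|y'-y_k\|^2]\,dy'\le1$, Jensen's inequality gives

$$
-\int_Yp_k\ln p_k\,dy'\le4\int_Y\|y'-y_k\|^2p_k\,dy'\le16\int\|v-y^*\|^2\,\nu_k(dv).
$$

Combining this with (3.4) and (2.11), we obtain

$$
\operatorname{dist}\big(-\nabla F(z_k)-\nabla\psi_k(z_k),\mathcal N_\Omega(z_k)\big)=o(1+N_k),\qquad\psi_k(z_k)\ge-o(1+N_k). \tag{3.5}
$$

*Step 3. Passing to the limit.* Along a subsequence, $(1,\omega_k,\xi_k,\eta_k)/(1+N_k)$ converges to some $(a_0,\omega,\xi,\eta)$, the measures converging weakly. As $T$ is compact, $a_0+N=1$. By (3.5), the associated function $\psi$ satisfies

$$
0\in a_0\nabla F(z^*)+\nabla\psi(z^*)+\mathcal N_X(x^*)\times\{0\},\qquad\psi(z^*)\ge0. \tag{3.6}
$$

Since $z^*$ is feasible, $\psi(z^*)=0$. Hence $\eta_ig_i(z^*)=0$, and $\omega$ is concentrated on the compact set $T_0:=\{Q(z^*;\cdot)=0\}$. By Carathéodory's theorem, $\int\nabla_zQ(z^*;\cdot)\,d\omega$ is a finite nonnegative combination of gradients at points of $T_0$, with total weight $\omega(T)$.

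Let $(s,u)\in T_0$. If $s=0$, then $u\in\ker\nabla^2_{yy}f(z^*)$, because this Hessian is positive semidefinite. In this case

$$-\nabla_zQ=-\tfrac12\nabla(u^T\nabla^2_{yy}f\,u)(z^*).$$

If $s>0$, then $v:=y^*+su\in S(x^*)\setminus\{y^*\}$. We have $\chi(v)\nabla_yf(x^*,v)=0$, since $\chi$ vanishes outside $\operatorname{int}Y$. So

$$
-\nabla_zQ=s^{-2}\big(\nabla_xf(z^*)-\nabla_xf(x^*,v),\,0\big)+s^{-1}\nabla(\nabla_yf)(z^*)^Tu.
$$

Absorbing the last terms into $\xi$ turns (3.6) into (3.1). If $\omega\ne0$, some $t_j$ or $u_j$ is nonzero. If $\omega=0$, then $\zeta=\xi$ and $(a_0,\xi,\eta)\ne0$. Thus we have a second order multiplier.

If $z^*$ is qualified, then $a_0>0$, and we may rescale so that $a_0=1$. For feasible $z$ near $z^*$, Taylor's formula and (3.6) give

$$
F(z)\ge F(z)+\psi(z)\ge F(z^*)-M\|z-z^*\|^2 .
$$

This is (3.2). If the Hessian is nonsingular, all $u_j$ vanish. By Danskin's formula $\partial V(x^*)=\operatorname{co}\{\nabla_xf(x^*,y):y\in S(x^*)\}$, the sum involving the $t_j$ lies in $(\sum_jt_j)\,\partial g_0(z^*)$. So (3.1) is the KKT condition of (CP). ■

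**Corollary 3.1** *Let Assumption 3.1 hold. Suppose that $S(x)\subset\operatorname{int}Y$ for all $x\in X$ and that every feasible point is qualified. If $r(x^0,y^0)\le\varepsilon_0$ and $c_0\ge1/\varepsilon_0$, then the whole sequence $\{(x^k,y^k)\}$ converges to a B-stationary point of* (SBP).

## 4 Examples

The first example shows that the hypotheses of [19, Theorem 2.1] do not imply convergence, and that $\kappa>0$ is needed in (2.2).

**Example 4.1** Let $\Omega=[-1,1]$ and $G=0$, with the single constraint $g_0\le0$, where $g_0\equiv0$. Take $\rho_k=\rho_0\sigma^k$ and the inner tolerance $\tau_k=\hat\eta/\rho_k$ of [19], with $\rho_0$ so large that $\sum_k\tau_k\le1/2$. The family

$$
g_{0,\rho}(x):=\frac{\hat\eta}{\rho}\cos\Big(\pi\frac{\ln(\rho/\rho_0)}{\ln\sigma}\Big)x
$$

is gradient consistent, and $g_{0,\rho_k}(x)=(-1)^k\tau_kx$. Let $c_0=1$, $\bar\lambda^0=4\le\lambda_{\max}$ and $\gamma\sigma\ge1$. Set the termination tolerances of [19] to zero.

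Suppose inductively that $c_k=1$ and $\bar\lambda^k=4-\sum_{j<k}\tau_j$. Then $(-1)^kL_k'\ge3\tau_k$ on $\Omega$. The inner loop of [19] stops only when $|z_{s+1}-z_s|/\alpha_s<\tau_k$, which requires the projection to be active. Hence $x^{k+1}=(-1)^{k+1}$. The residual equals $\tau_k$, so the penalty is not increased, and $\bar\lambda^{k+1}=\bar\lambda^k-\tau_k$. The iterates thus oscillate forever with a constant penalty parameter.

Since $e_k\le\tau_k$ on $\Omega$, Algorithm 2.1 produces the same outer iterates if $\kappa=0$ is allowed in (2.2).

In the second example, no theorem whose conclusion is the KKT condition of (CP) can apply.

**Example 4.2** Let $X=[-1,1]^2$, $Y=[-2,2]$, $l=0$, and

$$
F(x,y)=x_1+3y^2,\qquad f(x,y)=y^4+x_1y^2+x_2y.
$$

Since $f(x,y)>0=f(x,0)$ for $|y|\ge2$, the lower level solutions are interior and minimize $f(x,\cdot)$ over $\mathbb R$. With $h:=4y^3+2x_1y+x_2$ and $b:=x_1+2y^2$,

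$$
f(x,y+t)-f(x,y)=ht+t^2\big((t+2y)^2+b\big).
$$

So $z\in X\times Y$ is feasible exactly when $h=0$ and $b\ge0$.

*The origin is the only B-stationary point, and* (CP) *has no KKT point.* On the feasible set, $F=b+y^2$ is positive except at the origin. If $z\neq0$ is feasible, then so is the arc $(t^2x_1,t^3x_2,ty)$, $0\le t\le1$, and along it $F=t^2F(z)$. Thus $z$ is not B-stationary.

Every KKT point of (CP) is B-stationary. Indeed, by Danskin's formula its multiplier for $g_0$ acts through gradients of the smooth constraints $f(x,y)-f(x,y_j)\le0$, which are valid on the feasible set and active at the point. At the origin, $\partial g_0=\{0\}$, $\nabla h=(0,1,0)$ and $\nabla F=(1,0,0)$, so the KKT condition fails there too. By Theorem 2.1(i), $c_k\to\infty$ on every run.

*Every feasible point is qualified.* There are three cases.

- If $b>0$, then $S(x)=\{y\}$ and the Hessian $2b+8y^2$ is positive.
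- If $b=0$ and $y\ne0$, then the Hessian is positive and $S(x)=\{y,-y\}$. The vector attached to $-y$ in (3.1) is $(0,2y,0)=2y\nabla h-4y^2\nabla b$.
- At the origin, $S(x)=\{0\}$ and $-\nabla(\nabla^2_{yy}f)=-2\nabla b$.

In each case, a second order multiplier with $a_0=0$ would give

$$\xi\nabla h-a\nabla b+(n_1,n_2,0)=0,$$

with $(\xi,a)\ne0$, $ab=0$ and $(n_1,n_2)\in\mathcal N_X(x)$. Take the inner product with $d=(2x_1,3x_2,y)$. Since $\nabla h^Td=3h=0$ and $\nabla b^Td=2b$, we get $2|n_1|+3|n_2|=0$. The second coordinate then gives $\xi=0$, and the first gives $a=0$. This is a contradiction.

By Corollary 3.1, from any nearly feasible starting point and with a large initial penalty, the whole sequence converges to the origin, which is the global solution.
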